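# Second Price Policy in A-PASS: A Short Proof of Truthfulness and the Limits of Equal Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nie, and Liu (2022) state two main results for their auction of shared bottleneck permits (A-PASS). The first is that its Vickrey–Clarke–Groves (VCG) policy is incentive compatible. The second is that commuters with the same role and time slot pay the same price. We prove the first in one paragraph, by the classical price-list argument, with all welfare values taken as exact integer optima. This qualification is needed: with the linear relaxation used in the original pricing algorithm, truthfulness can fail. The second result is false. In a four-commuter instance, every efficient, incentive-compatible mechanism that charges nothing to rejected commuters charges two riders in one slot different prices. A short cycle exchange shows that two such commuters do pay equal VCG prices if removing either one leaves an optimum with the same number of shared rides in every slot. Fixing these numbers before bidding therefore restores equal pricing, at a possible cost in welfare.

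**Keywords:** bottleneck • ridesharing • VCG mechanism • incentive compatibility • anonymous prices

## 1. Introduction

Selling permits to a bottleneck keeps traffic within capacity, and letting two commuters share a permit allows more people through. The auction-based permit allocation and sharing system (A-PASS) of Li, Nie, and Liu (2022), hereafter LNL, does both. It collects bids, gives each accepted commuter a role and a time slot, and charges a VCG price.

LNL present two main results about this price. Their Proposition 3 states that no commuter gains by misreporting. It is derived from three lemmas, proved in an online appendix, that distinguish solo drivers, ridesharing drivers, riders, and rejected commuters. Their Proposition 4 states that commuters with the same role and slot pay the same amount.

This paper seeks simple proofs of both. The results are as follows.

- **Truthfulness holds.** When welfare values are exact integer optima, the policy is efficient, individually rational, and incentive compatible (Theorem 1). The proof needs no case analysis and covers all numbers of commuters, slots, and permits, with or without a cap on shared rides.
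- **Equal pricing holds conditionally.** Two commuters with the same role and slot pay the same if removing either one leaves an optimum with the same number of shared rides in every slot (Theorem 2). The condition is automatic if these numbers are fixed before bidding (Corollary 1).
- **Equal pricing fails in general.** No efficient, incentive-compatible mechanism that charges nothing to rejected commuters can guarantee it (Theorem 3).
- **The linear relaxation is not exact.** Using it to compute prices, as LNL's algorithm does, can destroy both individual rationality and truthfulness (Theorem 4).

Two limits should be stated plainly. First, the proof of Theorem 1 is the standard VCG argument in price-list form. It is simpler than LNL's route, but we do not claim that it improves on the textbook proof for general VCG mechanisms. Second, we do not prove LNL's Proposition 4 at full strength, because it is false. We have not seen their online appendix, and nothing below depends on it.

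Section 2 reviews earlier work, and Sections 3 and 4 set up the model. Section 5 proves the two positive results, and Section 6 applies them to matching control. Section 7 gives the counterexamples, and Section 8 concludes.

## 2. Related Studies

### 2.1. Truthful Pricing

The payment rule is due to Vickrey (1961), Clarke (1971), and Groves (1973). The view of a truthful mechanism as a personal price list is known as the taxation principle (Hammond 1979; see Nisan 2007). Kern, Manthey, and Uetz (2016) argue in essentially this way for matching markets. Green and Laffont (1977) and Holmström (1979) show that, on sufficiently rich domains, efficiency and truthfulness force payments of the Groves form. The threshold argument in Theorem 3 is an elementary instance of that idea.

### 2.2. Anonymous Prices

In an assignment market, VCG payments are the lowest market-clearing prices (Leonard 1983), so identical objects cost the same. Kern, Manthey, and Uetz (2016) give a short proof through linear programming duality and alternating paths. Path and cycle exchanges between two optimal allocations are also standard in this area (see, e.g., Cohen et al. 2010, Roughgarden 2014). Theorem 2 adapts that technique to A-PASS. It proves only equality of prices, and so needs no dual prices. Corollary 1 is a version of the classical result in which some positions must be filled.

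For carpooling, Amin et al. (2023) show that VCG payments arise in a market equilibrium when the network is series-parallel and sharing disutilities are homogeneous. They also give integrality gaps when either condition fails. One of these uses three half-weight pairs, the familiar odd-cycle construction that we use in Theorem 4. We know of no earlier counterexample to LNL's statements.

## 3. Permit Allocation and Sharing System

### 3.1. Preliminaries

Let $\mathcal I$ be a set of $I$ commuters and $\mathcal M$ a finite set of time slots, each with $C$ permits. A car needs one permit and carries at most one rider. The roles are solo driver ($k=0$), ridesharing driver ($k=1$), and rider ($k=-1$). A *position* is either a role–slot pair $(k,m)$ or rejection, written $\varnothing$.

Commuter $i$ submits a request $(\lambda_i,p_i,\mu_i,b_i,t_i)$. Its entries are the value of a permit, the price asked for a seat, the value of a ride, the unit cost of schedule displacement, and the preferred arrival time.

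### 3.2. Valuation and Utility

Let $\varrho_{i,m}$ be the displacement of slot $m$ from $t_i$. The request defines the valuations

$$
\begin{aligned}
v_i(0,m)&=\lambda_i-b_i\varrho_{i,m}, & v_i(1,m)&=\lambda_i-b_i\varrho_{i,m}-p_i,\\
v_i(-1,m)&=\mu_i-b_i\varrho_{i,m}, & v_i(\varnothing)&=0 .
\end{aligned}
$$

Write $\bar v_i$ for the true valuation. A commuter who receives position $a$ and pays $q_i$ has utility $\bar v_i(a)-q_i$. Payments may be negative.

**Definition 1 (Properties of a Mechanism).** A mechanism is *allocatively efficient* (AE) if it always selects a feasible outcome of greatest total reported valuation. It is *individually rational* (IR) if no payment exceeds the reported valuation of the assigned position. It is *incentive compatible* (IC) if a truthful request maximizes each commuter's utility, whatever the others request.

## 4. Trilateral Matching Problem

Let $x_{i,m}=1$ mean that $i$ drives in slot $m$, and let $y_{i,j,m}=1$ mean that $i$ carries $j$ in that slot. After substituting out the role variables and deleting implied constraints, LNL's trilateral matching problem (TMP) reads

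$$
\max\ \sum_{i,m}v_i(0,m)\,x_{i,m}+\sum_{i,j,m}\big(v_j(-1,m)-p_i\big)\,y_{i,j,m} \tag{1a}
$$

over binary $x,y$, subject to

$$
\sum_m x_{i,m}+\sum_{j,m}y_{j,i,m}\le 1,\qquad \sum_j y_{i,j,m}\le x_{i,m},\qquad \sum_i x_{i,m}\le C \tag{1b}
$$

for all values of the free indices. Its *linear relaxation* allows $x,y$ to range over $[0,1]$.

A commuter's valuation does not depend on the partner, so partners can be left out of the description. An *allocation* $\sigma$ gives each commuter $i$ a position $\sigma_i$, and its welfare is $w(\sigma)=\sum_i v_i(\sigma_i)$. Let $n_\sigma(a)$ count the commuters in position $a$. The solutions of (1b) induce exactly the allocations with

$$
n_\sigma(1,m)=n_\sigma(-1,m),\qquad n_\sigma(0,m)+n_\sigma(1,m)\le C\qquad\forall m. \tag{2}
$$

Indeed, (1b) gives each commuter at most one role, pairs riders with drivers in the same slot, and limits the number of cars. Conversely, given (2), pair the riders and ridesharing drivers of each slot arbitrarily. In both directions, (1a) equals $w(\sigma)$.

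Call $e(\sigma)=(n_\sigma(1,m))_{m\in\mathcal M}$ the *ride profile* of $\sigma$. To include matching control, let $\mathcal E$ be a set of permitted ride profiles, fixed before bidding. An allocation is *feasible* if it satisfies (2) and $e(\sigma)\in\mathcal E$. The original TMP permits every profile, and LNL's controlled TMP permits those with at most $E$ rides in total.

**Assumption 1.** *Each commuter is rejected by at least one feasible allocation.*

Both of LNL's problems satisfy this assumption, since they allow everyone to be rejected.

## 5. Pricing Policies

Let $V$ be the greatest welfare of a feasible allocation, and let $V_{-i}$ be the greatest welfare of one that rejects $i$.

**Definition 2 (Second Price Policy).** Select a feasible $\sigma$ with $w(\sigma)=V$, breaking ties by any rule, and charge

$$
q_i=v_i(\sigma_i)-(V-V_{-i}). \tag{3}
$$

If $i$ is rejected, then $V=V_{-i}$ and so $q_i=0$. This is LNL's policy, with $V_{-i}$ meaning the maximum welfare without $i$, as in their Section 4. Their Algorithm 1 evaluates $V_{-i}$ by the linear relaxation, which they assert gives the same number. Section 7.2 shows that it need not.

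The first theorem contains LNL's Propositions 2 and 3.

**Theorem 1.** *Under Assumption 1, the second price policy of Definition 2 is AE, IR, and IC.*

**Proof.** AE holds by construction. Fix $i$ and the other requests. For each position $a$ that $i$ can feasibly receive, let $R_i(a)$ be the greatest total valuation of the *other* commuters over feasible allocations that put $i$ in $a$. These numbers do not depend on $i$'s request, and $R_i(\varnothing)=V_{-i}$. Whatever $i$ requests,

$$
V=\max_a\,\{v_i(a)+R_i(a)\},
$$

and $a=\sigma_i$ attains the maximum. Put $P_i(a)=R_i(\varnothing)-R_i(a)$. Then (3) says that $q_i=P_i(\sigma_i)$, and $\sigma_i$ maximizes $v_i(a)-P_i(a)$. Thus every request yields one of the utilities $\bar v_i(a)-P_i(a)$, and the truthful request yields the largest. This is IC. Comparing $\sigma_i$ with $a=\varnothing$ gives $v_i(\sigma_i)-q_i\ge0$, which is IR. □

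Each commuter therefore chooses from a price list that he or she cannot influence. The lists are personal, however, and equal pricing requires two of them to agree at a shared position. The next theorem gives a sufficient condition.

**Theorem 2.** *Under Assumption 1 and the policy of Definition 2, let $\sigma$ put distinct commuters $i$ and $j$ in the same position $a\ne\varnothing$. Suppose some feasible $\tau$ that rejects $i$ has $w(\tau)=V_{-i}$ and $e(\tau)=e(\sigma)$. Then $q_i\le q_j$. If the same condition also holds for $j$, then $q_i=q_j$.*

**Proof.** Add $C|\mathcal M|$ dummy commuters with zero valuations. In each of $\sigma$ and $\tau$, let dummies drive solo on all unused permits, and reject the remaining dummies. Since the ride profiles agree, $\sigma$ and $\tau$ now put equally many commuters in every position, including $\varnothing$.

For each commuter $h$, real or dummy, draw an arc from $\sigma_h$ to $\tau_h$. Every position has equal in-degree and out-degree, so the arcs split into simple directed cycles, with loops allowed. The arcs of $i$ and $j$ both leave $a$. Hence the cycle $\Gamma$ containing the arc of $j$ does not contain that of $i$.

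Exchange $\sigma_h$ and $\tau_h$ for every $h$ on $\Gamma$, and call the results $\sigma'$ and $\tau'$. Since $\Gamma$ is a cycle, no position count changes, and every dummy is still solo or rejected. After the dummies are deleted, $\sigma'$ and $\tau'$ are therefore feasible. Their welfares sum to $V+V_{-i}$, and $w(\sigma')\le V$, so $w(\tau')\ge V_{-i}$.

The allocation $\tau'$ rejects $i$ and puts $j$ in $a$. Letting these two trade places gives a feasible allocation that rejects $j$. Thus

$$
V_{-j}\ge V_{-i}+v_i(a)-v_j(a),
$$

which by (3) is $q_j\ge q_i$. The last claim follows by symmetry. □

## 6. Implementation Issues

LNL cap the total number of shared rides in order to control the deficit. Fixing the number in each slot instead secures equal pricing.

**Corollary 1.** *Before bidding, fix integers $0\le E_m\le C$ with $2\sum_m E_m<I$, and require exactly $E_m$ shared rides in slot $m$. Then the policy of Definition 2 is IR and IC, and it maximizes welfare among allocations with this ride profile. Commuters with the same role and slot always pay the same price.*

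**Proof.** Any $I-1$ commuters suffice to fill the required rides, so Assumption 1 holds and Theorem 1 applies. All feasible allocations have the same ride profile, so Theorem 2 applies to every pair sharing a position. □

Taking every $E_m=0$ gives the permit auction without ridesharing. In general, fixing the profile can lower welfare, and we make no claim about budget balance. The next section shows that some concession is unavoidable.

## 7. Numerical Examples

Both examples have one slot, $C=2$, no schedule displacement, and no matching control. Requests are abbreviated to $(\lambda_i,p_i,\mu_i)$, and slot indices are dropped.

### 7.1. Unequal Prices

**Table 1.** Requests and Valuations in the First Example

| Commuter | $(\lambda_i,p_i,\mu_i)$ | Solo driver | Ridesharing driver | Rider |
|---|---|---|---|---|
| 1, 2 | (6, 1, 6) | 6 | 5 | 6 |
| 3 | (6, 5, 5) | 6 | 1 | 5 |
| 4 | (6, 5, 4) | 6 | 1 | 4 |

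**Theorem 3.** *For the requests in Table 1, the unique optimal allocation makes commuters 3 and 4 riders in the same slot. They pay $q_3=3$ and $q_4=2$ under each of the following:*

*(i) the second price policy, whether $V_{-i}$ is computed exactly or by the linear relaxation;*

*(ii) any mechanism that is AE and IC on nonnegative requests and charges nothing to rejected commuters.*

**Proof.** Serving at most three commuters yields at most 18. Serving all four requires two shared rides. If commuter 3 or 4 drives, the welfare is at most $1+5+6+6=18$. Otherwise 1 and 2 drive, 3 and 4 ride, and the welfare is 19. This is the unique optimum, so $V=19$.

(i) Remove commuter 3 or 4. In the relaxation, put $X=\sum_i x_i$ and $Y=\sum_{i,j}y_{i,j}$. Constraints (1b) give $X+Y\le3$ and $X\le2$. Since $\mu_j-p_i\le5$ for all $i,j$, the objective is at most

$$
6X+5Y=5(X+Y)+X\le17 .
$$

This bound is attained when 1 carries 2 and the remaining commuter drives solo. So $V_{-3}=V_{-4}=17$ under either method, and (3) gives $q_3=5-2=3$ and $q_4=4-2=2$.

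(ii) Fix $i\in\{3,4\}$ and the other three requests. By IC, all requests that make $i$ a rider lead to the same payment $r_i$, since otherwise the type paying more would imitate the one paying less.

Let $i$ request $(0,5,\mu)$ with $\mu\ge0$. The greatest welfare is 17 if $i$ is rejected. It is at most 12 if $i$ drives solo, and at most $-5+18=13$ if $i$ carries a rider. If $i$ rides, it is $\mu+14$ for $i=3$ and $\mu+15$ for $i=4$, as the optimum of 19 above shows. Put $\theta_3=3$ and $\theta_4=2$. By AE, $i$ rides when $\mu>\theta_i$ and is rejected when $\mu<\theta_i$.

A type with $\mu>\theta_i$ could obtain rejection by misreporting, so IC gives $r_i\le\mu$. A type with $\mu<\theta_i$ could obtain a ride, so IC gives $r_i\ge\mu$. Letting $\mu$ tend to $\theta_i$ from each side gives $r_i=\theta_i$. □

Theorem 3 refutes LNL's Proposition 4. When either rider leaves, one shared ride disappears and the other rider switches to driving solo. A change of a single ride is therefore enough to break the conclusion of Theorem 2. The failure is not caused by ties: the optimum is unique and the welfare values are continuous, so the two VCG prices still differ after any sufficiently small change in the requests.

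### 7.2. Pricing by the Linear Relaxation

Let commuters 1, 2, and 3 each have the true request $(2,1,7)$. Their valuations as solo driver, ridesharing driver, and rider are 2, 1, and 7. Let commuter 4 have the true request $(1,7,2)$, with valuations 1, $-6$, and 2.

**Theorem 4.** *On commuters 1–3 alone, the linear relaxation has a strictly greater value than the TMP. Suppose that, as in LNL's Algorithm 1, the allocation and $V$ come from the TMP, only accepted commuters pay, and $V_{-i}$ in (3) comes from the relaxation. Then IR and IC both fail on the four-commuter instance.*

**Proof.** Three commuters can form at most one shared ride, so $V_{-4}=1+7+2=10$. In the relaxation, take

$$
x_1=x_2=x_3=y_{1,2}=y_{2,3}=y_{3,1}=\tfrac12 ,
$$

with all other variables zero. This satisfies (1b) and has value $\tfrac32\cdot2+\tfrac32\cdot6=12$.

Now include commuter 4. The greatest total valuation of the others is 10 if 4 is rejected, 8 if 4 drives solo, 15 if 4 carries a rider, and 9 if 4 rides. Hence

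$$
V=\max\{10,\ 1+8,\ -6+15,\ 2+9\}=11,
$$

and commuter 4 rides. The charge is at least $2-(11-12)=3$, which exceeds the valuation 2. So IR fails, and the truthful utility is at most $-1$.

If commuter 4 instead reports $\mu_4=0$, the four totals become $10,9,9,9$. The request is rejected and the utility rises to zero, so IC fails. □

The first assertion refutes LNL's Proposition 1, which equates the two optimal values. It also explains why Theorem 1 is stated with exact welfare values.

## 8. Conclusions

We reexamined the two main pricing results for A-PASS, with the following findings.

- With exact welfare values, truthfulness and individual rationality follow from a single price list for each commuter. With relaxed values, both can fail.
- Equal prices for the same role and slot cannot be guaranteed together with efficiency, truthfulness, and zero payments for rejected commuters.
- Two commuters in the same position do pay equal VCG prices if removing either one leaves an optimum with the same ride profile. Fixing the profile before bidding ensures this.

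A natural next question is how much welfare is lost when the ride profile is chosen from the distribution of demand, before the bids are known.

## References

Amin S, Jaillet P, Pulyassary H, Wu M (2023) Market design for capacity sharing in networks. Preprint, arXiv:2307.03994.

Clarke EH (1971) Multipart pricing of public goods. *Public Choice* 11(1):17–33.

Cohen E, Feldman M, Fiat A, Kaplan H, Olonetsky S (2010) Truth and envy in capacitated allocation games. Preprint, arXiv:1003.5326.

Green J, Laffont J-J (1977) Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica* 45(2):427–438.

Groves T (1973) Incentives in teams. *Econometrica* 41(4):617–631.

Hammond PJ (1979) Straightforward individual incentive compatibility in large economies. *Rev. Econom. Stud.* 46(2):263–282.

Holmström B (1979) Groves' scheme on restricted domains. *Econometrica* 47(5):1137–1144.

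Kern W, Manthey B, Uetz M (2016) Note on VCG vs. price raising for matching markets. Preprint, arXiv:1604.04157.

Leonard HB (1983) Elicitation of honest preferences for the assignment of individuals to positions. *J. Political Econom.* 91(3):461–479.

Li R, Nie YM, Liu X (2022) Auction-based permit allocation and sharing system (A-PASS) for travel demand management. *Transportation Sci.* 56(2):322–337.

Nisan N (2007) Introduction to mechanism design (for computer scientists). Nisan N, Roughgarden T, Tardos É, Vazirani VV, eds. *Algorithmic Game Theory* (Cambridge University Press, Cambridge, UK), 209–241.

Roughgarden T (2014) Unit-demand bidders and Walrasian equilibria. Lecture 2, CS364B: Frontiers in Mechanism Design, Stanford University.

Vickrey W (1961) Counterspeculation, auctions, and competitive sealed tenders. *J. Finance* 16(1):8–37.
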